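# Obstructions to weak simultaneous diagonalization of symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of real symmetric $m\times m$ matrices, $m\ge2$, is called TWSD if congruences of determinant one can make all its off-diagonal entries arbitrarily small. We ask how many matrices it takes for this property to fail. The answer is two when $m$ is even and four when $m$ is odd. In particular, any three matrices of odd order are TWSD. For sets with a positive definite linear combination, the numbers are three and five. We also show that each even order has exactly one non-TWSD pair, up to congruence and linear recombination, which settles two questions of Ding, Li and Zhang. The main tool is a Hall-type criterion, which is exact for sets without a common isotropic vector. Using it, we prove that recognizing TWSD is complete for the existential theory of the reals when the order and the number of matrices are part of the input, even for positive definite sets.

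**Keywords:** weak simultaneous diagonalization, matrix pencil, conjugate directions, Borsuk–Ulam theorem, existential theory of the reals.

## 1. Introduction

Fix $m\ge2$, and let $\mathcal C=\{A_1,\dots,A_L\}$ consist of real symmetric $m\times m$ matrices. Put

$$g_{\mathcal C}(P)=\sum_{l=1}^L\|\operatorname{offdiag}(P^{\mathsf T}A_lP)\|^2,\qquad \mu(\mathcal C)=\inf_{P\in \mathbf{SL}_m(\mathbb R)}g_{\mathcal C}(P).\tag{1}$$

The set $\mathcal C$ is *simultaneously diagonalizable* (SD) if $g_{\mathcal C}$ has a zero on $\mathbf{SL}_m(\mathbb R)$. Following Ding, Li and Zhang [4], it is *transformation based weakly simultaneously diagonalizable* (TWSD) if $\mu(\mathcal C)=0$. It is TWSD-B if, in addition, the diagonal entries stay bounded along some minimizing sequence.

Spectral criteria are available for SD [6] and, in several cases, for limits of SD sets [10]. For $A$ nonsingular, it is proved in [4] that $\{A,B\}$ is TWSD-B exactly when $A^{-1}B$ has real spectrum. Much less is known about TWSD. By [4, Theorem 4.5 and Corollary 4.6], a TWSD-B direct summand suffices, and so does one real eigenvalue of $A^{-1}B$. Whether these conditions are necessary is asked in [4, Section 9]. The only sets shown there to fail TWSD have order two.

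This scarcity of examples suggests a question: *how many matrices of order $m$ does it take to obstruct weak diagonalization?* For SD and TWSD-B, two are enough in every order. For TWSD the answer depends on the parity of $m$.

**Table 1.** The least size of a set that is not TWSD (Corollary 5.3).

| | arbitrary sets | sets with a positive definite combination |
|---|:-:|:-:|
| $m$ even | 2 | 3 |
| $m\ge3$ odd | 4 | 5 |

We first relate TWSD to a finite configuration of vectors, which we call a conjugate frame. A set with such a frame is TWSD, and every TWSD set is a limit of sets with one. For sets without a common isotropic vector, the two properties coincide. We then classify pairs: the only obstruction is the pair of real and imaginary parts of a nondegenerate complex quadratic form. In odd order, we show that every triple has a conjugate frame, and we construct a quadruple that is not TWSD. Finally, we prove that recognizing TWSD is $\exists\mathbb R$-complete, and hence NP-hard. This holds even for positive definite sets, where SD and TWSD-B are both decided by a commutator test [4, 6].

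Three ingredients come from earlier work. The rescaling in Theorem 3.2 extends that of [4, Example 4.1] and resembles the Hall-type obstruction in operator scaling [5]. Its converse uses the pivoted QR factorization [3]. The topological input for odd order is a zero theorem of Musin [7], which continues the Rattray-type theorems of Blagojević and Karasev [2]. For the analogue of (1) under similarity, Troedsson et al. [9] showed that degeneration is governed by common invariant subspaces. Conjugate frames play a comparable role for congruence.

Section 2 fixes notation and states the results we quote. Section 3 proves the criterion. Sections 4 and 5 treat pairs and larger sets, Section 6 treats complexity, and Section 7 lists what remains open. Two longer proofs are placed in the appendices.

## 2. Preliminaries

### 2.1. Notations

Norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. When taking limits or distances, we regard $\mathcal C$ as an ordered $L$-tuple. Write

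$$\beta(x,y)=(x^{\mathsf T}A_1y,\dots,x^{\mathsf T}A_Ly).$$

If $P$ has columns $p_i$, then $g_{\mathcal C}(P)=\sum_{i\ne j}\|\beta(p_i,p_j)\|^2$. Vectors $x,y$ are *conjugate* if $\beta(x,y)=0$.

The set $\mathcal C$ is *anisotropic* if $\beta(x,x)\neq0$ for all real $x\ne0$. It is *positive definite* if its span contains a positive definite matrix. Positive definite sets are anisotropic.

We identify symmetric matrices with their bilinear and quadratic forms. For $w,w'\in\mathbb C^n$, we write $w\cdot w'=\sum_a w_aw'_a$, without complex conjugation. The set of real $m\times k$ matrices with orthonormal columns is $\mathbf{St}(k,m)$.

**Lemma 2.1.**

(i) TWSD is invariant under congruence by $\mathbf{GL}_m(\mathbb R)$, and passes from $\mathcal C$ to every finite subset of $\operatorname{span}(\mathcal C)$.

(ii) $\mathcal C$ fails to be TWSD if and only if $|\det P|$ is bounded on $\{P\in\mathbb R^{m\times m}:g_{\mathcal C}(P)\le1\}$.

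(iii) If $P_\nu\in\mathbf{SL}_m(\mathbb R)$ and $P_\nu^{\mathsf T}\mathcal CP_\nu$ converges to a TWSD set $\mathcal C'$, then $\mathcal C$ is TWSD.

*Proof.* The function $g_{\mathcal C}$ is homogeneous of degree four, and is unchanged when columns are permuted or negated. Hence

$$\mu(\mathcal C)=\inf_{\det P\ne0}\ g_{\mathcal C}(P)/|\det P|^{4/m}.$$

This gives (ii) and congruence invariance. If $\mathcal C'\subseteq\operatorname{span}(\mathcal C)$, then $g_{\mathcal C'}\le c\,g_{\mathcal C}$ for some constant $c$. For (iii), note that $g_{\mathcal C}(P_\nu P)\to g_{\mathcal C'}(P)$ for each fixed $P$. ∎

### 2.2. Results from topology and real algebraic geometry

Let $W_k$ be the space of real symmetric $k\times k$ matrices with zero diagonal.

**Lemma 2.2** (a special case of [7, Theorem 1.1]). Let $2\le k\le m$ and $r\ge1$, and put $\Delta=\prod_{1\le i<j\le k}(a_i+a_j)$. Suppose that

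$$\Delta^r\ne0\quad\text{in}\quad\mathbb F_2[a_1,\dots,a_k]/(a_1^m,a_2^{m-1},\dots,a_k^{m-k+1}).$$

Let $f_1,\dots,f_r:\mathbf{St}(k,m)\to W_k$ be continuous, with $f_l(U\Pi)=\Pi^{\mathsf T}f_l(U)\Pi$ for every signed permutation matrix $\Pi$. Then the $f_l$ have a common zero.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP.

**Lemma 2.3** ([8, Lemma 3.9]). It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the unit ball.

**Lemma 2.4** (quantifier elimination, [1, Theorem 14.16]). Let $\Phi(t,x)$, with $t\in\mathbb R$ and $x\in\mathbb R^N$, be a quantifier-free formula in integer polynomials of degree at most $d$, where $d\ge2$, and coefficient bit size at most $\tau$. Then $\exists x\,\Phi(t,x)$ is equivalent to a quantifier-free formula in integer polynomials in $t$ of coefficient bit size at most $\tau d^{O(N)}$.

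## 3. Characterizations of TWSD by conjugate frames

**Definition 3.1.** Let $1\le k\le(m+1)/2$. A *conjugate frame of type $k$* for $\mathcal C$ is a list of $m+1-k$ linearly independent vectors in which each of the first $k$ is conjugate to all the other vectors of the list. For fixed $m$ and $L$, let $\mathcal F$ be the class of sets having a conjugate frame of some type.

Type $1$ means that a common $1\times1$ block splits off. When $m=2k-1$, type $k$ means that there are $k$ independent, pairwise conjugate vectors. In general, extend the frame to a basis and join two distinct basis vectors when they are not conjugate. The first $k$ vectors then have at most $k-1$ neighbours, so Hall's matching condition fails.

**Theorem 3.2.**

(i) Every set in $\mathcal F$ is TWSD.

(ii) There is a constant $c_m$, depending only on $m$, such that $\operatorname{dist}(\mathcal C,\mathcal F)^2\le c_m\,\mu(\mathcal C)$. In particular, every TWSD set lies in the closure $\overline{\mathcal F}$.

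(iii) An anisotropic set is TWSD if and only if it has a conjugate frame. If it has none, then no sufficiently close set is TWSD.

*Proof.* (i) Let $u_1,\dots,u_s$ be a frame of type $k$, where $s=m+1-k$. Extend it to a basis and rescale so that the determinant is one. Put

$$\omega_i=\begin{cases}1,&i\le k,\\0,&k<i\le s,\\-1,&i>s.\end{cases}$$

Since $\sum_i\omega_i=1$, the matrix $P_t$ with columns $t^{\omega_i-1/m}u_i$ has determinant one. If $i\ne j$ and $\omega_i+\omega_j>0$, then $u_i$ and $u_j$ are conjugate. Therefore $g_{\mathcal C}(P_t)=O(t^{-4/m})$ as $t\to\infty$.

(ii) Let $|\det P|=1$. Order the columns so that, among $p_i,\dots,p_m$, the vector $p_i$ is farthest from $\operatorname{span}(p_1,\dots,p_{i-1})$. Call this distance $\sigma_i$. Gram–Schmidt orthogonalization gives

$$P=Q\Sigma R,\qquad \Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_m),\qquad\sigma_1\ge\dots\ge\sigma_m>0,$$

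where $Q$ is orthogonal and $R$ is unit upper triangular with $|R_{ij}|\le1$. These matrices $R$ form a compact set of invertible matrices, so $\|R^{-1}\|_2^4\le c_m$ for some $c_m$.

Since $\prod_{k=1}^m\sigma_k\sigma_{m+1-k}=1$, some $k\le(m+1)/2$ satisfies $\sigma_k\sigma_s\ge1$, where $s=m+1-k$. Put

$$E_l=\operatorname{offdiag}(P^{\mathsf T}A_lP),\qquad N_l=\Sigma^{-1}R^{-\mathsf T}E_lR^{-1}\Sigma^{-1}.$$

Let $N_l'$ agree with $N_l$ at the positions $(a,b)$ with $\min(a,b)\le k$ and $\max(a,b)\le s$, and vanish elsewhere. It is symmetric. At the retained positions $\sigma_a\sigma_b\ge1$, so $\|N_l'\|^2\le c_m\|E_l\|^2$.

The vector $x_i=Q^{\mathsf T}p_i=\Sigma Re_i$ is supported on the first $i$ coordinates. For $i\le k$ and $j\le s$, it follows that

$$x_i^{\mathsf T}N_l'x_j=x_i^{\mathsf T}N_lx_j=(E_l)_{ij}.$$

Thus $p_1,\dots,p_s$ is a conjugate frame of type $k$ for the matrices $A_l-QN_l'Q^{\mathsf T}$. Hence $\operatorname{dist}(\mathcal C,\mathcal F)^2\le c_m\,g_{\mathcal C}(P)$, and we take the infimum over $P$.

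(iii) By (i) and (ii), it suffices to show that an anisotropic $\mathcal C\in\overline{\mathcal F}$ belongs to $\mathcal F$. Take sets converging to $\mathcal C$ that have frames of one fixed type $k$. In each frame, normalize the first $k$ vectors and replace the others by an orthonormal basis of their span. A subsequence of these frames converges to a list $u_1,\dots,u_s$ satisfying the required conjugacy relations for $\mathcal C$.

Suppose that $\sum_j\alpha_ju_j=0$. Pairing with $u_i$ for $i\le k$ gives $\alpha_i\beta(u_i,u_i)=0$, so $\alpha_i=0$. The remaining vectors are orthonormal, so their coefficients vanish too. The list is therefore independent. ∎

## 4. Characterizations of TWSD for a pair

The obstruction comes from a determinant bound that involves no diagonal entries. For $w_1,\dots,w_{2n}\in\mathbb C^n$, let $D(w_1,\dots,w_{2n})$ be their determinant as vectors of $\mathbb R^{2n}$. Put $\kappa_n=(2n)!/(2^nn!)$.

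**Lemma 4.1.** If $|w_i\cdot w_j|\le1$ for all $i\ne j$, then $|D(w_1,\dots,w_{2n})|\le\kappa_n$.

*Proof.* Let $W=[w_1,\dots,w_{2n}]$, and let $W_I$ consist of the columns indexed by $I$. Laplace expansion gives

$$2^n|D|=\left|\det\begin{bmatrix}W\\ \overline W\end{bmatrix}\right|\le\sum_{|I|=n}|\det W_I|\,|\det W_{I^c}|=\sum_{|I|=n}\left|\det(W_I^{\mathsf T}W_{I^c})\right|.$$

Every entry of $W_I^{\mathsf T}W_{I^c}$ is some $w_i\cdot w_j$ with $i\ne j$. Each of the $\binom{2n}{n}$ terms is therefore at most $n!$. ∎

For pairs, there is no other obstruction.

**Theorem 4.2.** For real symmetric $m\times m$ matrices $A,B$, the following are equivalent.

(a) $\{A,B\}$ is not TWSD.

(b) $A$ is nonsingular, and the minimal polynomial of $A^{-1}B$ is an irreducible real quadratic.

(c) $m=2n$, and under some real linear identification $\mathbb R^m\cong\mathbb C^n$,
$$\operatorname{span}\{A,B\}=\operatorname{span}\{\operatorname{Re}(w\cdot w),\ \operatorname{Im}(w\cdot w)\}.$$

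*Proof.* (b)⇒(c). Write $A^{-1}B=aI+bJ$, with $b\neq0$ and $J^2=-I$. Then $AJ$ is symmetric and $\operatorname{span}\{A,B\}=\operatorname{span}\{A,AJ\}$. Make $\mathbb R^m$ a complex vector space by letting $\mathrm i$ act as $J$. The form

$$q(x,y)=x^{\mathsf T}Ay-\mathrm i\,x^{\mathsf T}AJy$$

is symmetric and nondegenerate, and $q(x,Jy)=\mathrm i\,q(x,y)$. So $q$ is complex bilinear, and it becomes $w\cdot w'$ in a suitable complex basis.

(c)⇒(a) follows from Lemmas 4.1 and 2.1(i), (ii). The implication (a)⇒(b) is proved in Appendix A. ∎

**Example 4.3** (A TWSD pair with no real eigenvalue). Let

$$A=\begin{bmatrix}2&0&0&0\\0&-1&0&0\\0&0&2&0\\0&0&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}2&0&0&2\\0&0&0&1\\0&0&-2&2\\2&1&2&0\end{bmatrix}.$$

The matrix $\operatorname{Diag}(t,t,t,t^{-3})$ has cost $18t^{-4}$, so the pair is TWSD. However, $\det(B-\lambda A)=4(\lambda^2+1)^2$. Thus $A^{-1}B$ has no real eigenvalue, and by [4, Theorem 3.8] no congruence splits off a TWSD-B block. Neither the condition of [4, Theorem 4.5] nor that of [4, Corollary 4.6] is necessary.

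**Remark 4.4.** Both inclusions in Theorem 3.2(i), (ii) can be strict. For $m=2$, having a conjugate frame means being SD, while [4, Example 3.5] is TWSD and not SD. For even $m\ge4$, the exceptional pair in Theorem 4.2 is a limit of pairs violating (b). It therefore lies in $\overline{\mathcal F}$, and the class of TWSD pairs is not closed.

## 5. Sets of three or more matrices

### 5.1. Sufficient conditions in odd order

**Theorem 5.1.** Let $m\ge3$ be odd. Every set of at most three real symmetric $m\times m$ matrices is TWSD. So is every positive definite set of four.

*Proof.* By Lemma 2.1(i), both statements reduce to the set $\{I,A_1,A_2,A_3\}$. Write $m=2k-1$ and consider

$$f_l(U)=\operatorname{offdiag}(U^{\mathsf T}A_lU),\qquad U\in\mathbf{St}(k,m),\quad l=1,2,3.$$

The columns of a common zero form a conjugate frame of type $k$. By Theorem 3.2(i), it remains to check the hypothesis of Lemma 2.2 with $r=3$. This nonvanishing also underlies [7, Theorem 1.6], and we verify it directly.

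Over $\mathbb F_2$ we have $\Delta^3=\Delta(a_1^2,\dots,a_k^2)\,\Delta(a_1,\dots,a_k)$. The monomial $\prod_{j=0}^{k-1}a_{k-j}^{\,k-1+j}$ is nonzero in the quotient ring. Expand both Vandermonde determinants. The coefficient of this monomial is the parity of the number of pairs $(\sigma,\tau)$ of permutations of $\{0,\dots,k-1\}$ with

$$2\sigma(j)+\tau(j)=k-1+j\quad\text{for all }j.$$

In terms of the permutation $\rho(j)=k-1-\tau(j)$, this reads $2\sigma(j)=j+\rho(j)$. Squaring and summing gives $\sum_j(j-\rho(j))^2=0$. So $\rho=\sigma=\mathrm{id}$ is the unique solution, and the coefficient is $1$. ∎

### 5.2. A quadruple that is not TWSD

Definiteness cannot be dropped from the second statement of Theorem 5.1 in any odd order. The proof of the next theorem is given in Appendix B.

**Theorem 5.2.** Let $m=2n+1\ge3$. Write vectors of $\mathbb R^m$ as $(x,w)\in\mathbb R\times\mathbb C^n$, and let $z$ be the first coordinate of $w$. The four real quadratic forms

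$$\operatorname{Re}(w\cdot w),\qquad\operatorname{Im}(w\cdot w),\qquad 2x\operatorname{Re}z,\qquad 2x\operatorname{Im}z$$

do not form a TWSD set.

**Corollary 5.3.** For $m\ge2$, the least size of a non-TWSD set is $2$ if $m$ is even and $4$ if $m$ is odd. Among positive definite sets, it is $3$ and $5$ respectively. At these last two sizes, the non-TWSD sets contain a nonempty open set.

*Proof.* A single matrix is SD, and so is a positive definite pair. Together with Theorem 5.1, this gives the lower bounds. Theorems 4.2 and 5.2 supply examples of sizes $2$ and $4$. Adjoining $I$ gives positive definite examples of sizes $3$ and $5$, and Theorem 3.2(iii) applies to them. ∎

**Remark 5.4.** Minimizing (1) is an established approach to independent component analysis [4, Section 8]. Suppose that the dimension is odd and the data consist of a positive definite covariance matrix and three further symmetric matrices. By Theorem 5.1, the infimum is zero whatever the data are. In this setting, a small residual alone is no evidence of a common diagonalizer.

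## 6. The complexity of recognizing TWSD

Condition (b) of Theorem 4.2 can be tested in polynomial time. For general sets there is no such test unless $\mathrm P=\exists\mathbb R$.

**Theorem 6.1.** Deciding whether a set of rational symmetric matrices is TWSD, with $m$ and $L$ part of the input, is $\exists\mathbb R$-complete. It remains so when a positive definite linear combination is supplied with the input.

*Proof.* **Hardness.** Take an instance of Lemma 2.3. Add a slack variable to replace the ball by a sphere, and homogenize with a new variable $y_1$. This produces quadratic forms $Q_1,\dots,Q_p$ in $y\in\mathbb R^d$, with

$$Q_1=y_2^2+\dots+y_d^2-y_1^2,$$

which have a common nonzero real root exactly when the instance is solvable.

Let $m=4d-1$. Use the coordinates $f_1,\dots,f_{2d},\ y_2,\dots,y_d,\ z_1,\dots,z_d$ on $\mathbb R^m$, and define $y_1=f_1+\dots+f_{2d}$. Let $\mathcal C$ consist of all the forms

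$$f_a^2,\qquad Q_j(y),\qquad z_b\,\xi,$$

where $\xi$ runs over the $m$ coordinates. Since $y_1^2\le2d\|f\|^2$, the combination $Q_1+(2d+1)\|f\|^2+\|z\|^2$ is positive definite. By Theorem 3.2(iii), $\mathcal C$ is TWSD exactly when it has a conjugate frame.

Suppose the $Q_j$ have a common root $y^*\neq0$. Because of $Q_1$, we may scale it so that $y_1^*=1$. The $2d$ vectors $(e_a,y_2^*,\dots,y_d^*,0)$ are independent and pairwise conjugate, so they form a frame of type $2d$.

Now suppose there is no such root, and let $u_1,\dots,u_s$ be a frame of type $k$. Then $k+s=4d$ and $s\geq2$. Each frame vector $u$ is conjugate to some other frame vector $v$. The forms $z_b\xi$ give $z_b(u)v+z_b(v)u=0$, so $z_b(u)=0$ by independence. The whole frame thus lies in the subspace $z=0$, of dimension $3d-1$.

Let $r$ be the number of indices $i\le k$ with $y(u_i)\ne0$. These vectors $y(u_i)$ are pairwise conjugate for the anisotropic set $\{Q_j\}$. As in the proof of Theorem 3.2(iii), they are independent, so $r\le d$.

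Each of the other $k-r$ vectors among $u_1,\dots,u_k$ has $f\ne0$ and $\sum_af_a=0$, and so has at least two nonzero $f$-coordinates. The forms $f_a^2$ force every other frame vector to vanish in those coordinates. These $k-r$ vectors therefore occupy at least $2(k-r)$ coordinates, in which the remaining $s-(k-r)$ frame vectors all vanish. By independence,

$$s-(k-r)\le3d-1-2(k-r).$$

This gives $k+s\le3d-1+r\le4d-1$, a contradiction.

**Membership.** The set of $t$ for which some $P$ satisfies $\det P=1$ and $g_{\mathcal C}(P)\le t$ is an interval with left endpoint $\mu(\mathcal C)$. By Lemma 2.4, this endpoint is a root of a nonzero integer polynomial whose coefficient bit size is at most exponential in a polynomial of the input length. Cauchy's root bound gives an $N$, polynomial in the input length, such that

$$\mu(\mathcal C)=0\quad\text{or}\quad\mu(\mathcal C)>2^{-2^N}.$$

Hence $\mathcal C$ is TWSD if and only if $g_{\mathcal C}(QR)\le2^{-2^N}$ for some orthogonal $Q$ and some upper triangular $R$ with $\prod_iR_{ii}=1$. The number $2^{-2^N}$ is defined by $N$ successive squarings, so this is an existential sentence of polynomial length. ∎

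## 7. Conclusions

We have determined the least number of matrices that can obstruct TWSD in every order, classified the obstructing pairs, and identified the complexity of the general problem. The criterion by conjugate frames is exact for anisotropic sets. For other sets it gives only two inclusions, and both can be strict. We leave the following questions open.

- Which sets in $\overline{\mathcal F}\setminus\mathcal F$ are TWSD when $L\ge3$?
- For odd $m\ge5$, do the non-TWSD quadruples contain a nonempty open set?
- Is recognizing TWSD NP-hard for some fixed $L$?

## Appendix A. Long proofs in Section 4

*Proof of Theorem 4.2, (a)⇒(b).* We assume that (b) fails and show that $\{A,B\}$ is TWSD.

**Case 1: some nontrivial combination of $A$ and $B$ is singular.** This case follows from [4, Theorem 3.9 and Corollary 4.6], and we include a direct argument. After an invertible recombination of the pair, $Au=0$ for some $u\ne0$.

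If $Bu=0$ or $u^{\mathsf T}Bu\ne0$, then $u$ is conjugate to a hyperplane not containing it. This gives a frame of type $1$.

Otherwise, choose $v$ with $u^{\mathsf T}Bv=1$ and $v^{\mathsf T}Bv=0$. The subspace $Z=\{z:z^{\mathsf T}Bu=z^{\mathsf T}Bv=0\}$ is a complement of $\operatorname{span}(u,v)$. The bases formed by $tu$, $t^{-1}v$ and a fixed basis of $Z$ have constant determinant. As $t\to\infty$, the matrices of the pair in these bases converge to

$$\operatorname{Diag}(0_{2\times2},A|_Z),\qquad\operatorname{Diag}\left(\begin{bmatrix}0&1\\1&0\end{bmatrix},B|_Z\right).$$

The limit has the frame $e_1+e_2,\ e_1-e_2,\ e_3,\dots,e_m$ of type $1$. By Theorem 3.2(i) and Lemma 2.1, the pair is TWSD.

**Case 2: every nontrivial combination is nonsingular.** Put $T=A^{-1}B$. Its minimal polynomial $\chi$ has no real root, so its degree is even. Since (b) fails, $4\le\deg\chi\le m$. We first find a vector $y$ such that $y,Ty$ span a plane on which $A$ is positive definite.

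Let $\mathcal A=\mathbb R[T]$. For $H\in\mathcal A$, the matrix $AH$ is symmetric. For $x\in\mathbb R^m$, define $\phi_x(H)=x^{\mathsf T}AHx$.

For each monic irreducible factor $\pi$ of $\chi$, put $H_\pi=(\chi/\pi)(T)$. The finitely many quadratic forms $x\mapsto\phi_x(H_\pi)$ are nonzero, so we can fix an $x$ at which none vanishes. Every nonzero ideal of $\mathcal A$ contains some $H_\pi$, so $\phi_x$ vanishes on no nonzero ideal. The linear map

$$\mathcal A\to\mathcal A^*,\qquad H\mapsto\phi_x(H\,\cdot\,)$$

is therefore injective, and hence bijective. Since $I,T,T^2$ are independent, there is an $H\in\mathcal A$ for which

$$G=\begin{bmatrix}\phi_x(H)&\phi_x(HT)\\\phi_x(HT)&\phi_x(HT^2)\end{bmatrix}$$

is the identity. Adding a small multiple of $I$ to $H$, we may assume that $H$ is invertible and $G\succ0$.

Every unit of $\mathcal A$ is a square. Indeed, $\mathcal A$ is a product of local algebras $\mathbb R[t]/(\pi^e)$ with residue field $\mathbb C$. In each factor, a unit has the form $K_0^2(1+N)$ with $N$ nilpotent, and the binomial series for $(1+N)^{1/2}$ terminates.

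Write $H=K^2$ with $K\in\mathcal A$, and put $y=Kx$. Since $K^{\mathsf T}A=AK$, the Gram matrix of $y,Ty$ with respect to $A$ is $G$. So $A$ is positive definite on the plane $U=\operatorname{span}(y,Ty)$. By the spectral theorem, $U$ has a basis $u_1,u_2$ that is conjugate for $\{A,B\}$.

Finally, let

$$Z=\{z:z^{\mathsf T}AT^jy=0\text{ for }j=0,1,2\}.$$

This subspace has dimension at least $m-3$. It is conjugate to $U$ because $B=AT$, and $Z\cap U=0$ because $A$ is definite on $U$. Thus $u_1,u_2$, followed by $m-3$ independent vectors of $Z$, form a frame of type $2$. The pair is TWSD by Theorem 3.2(i). ∎

## Appendix B. Long proofs in Section 5

*Proof of Theorem 5.2.* Let $(x_j,w_j)$, $1\le j\le m$, be the columns of a matrix with cost at most one, and let $\delta$ be its determinant. Write $z_j$ for the first coordinate of $w_j$, and put $h_{ij}=x_iz_j+x_jz_i$. Then

$$|w_i\cdot w_j|\le1,\qquad|h_{ij}|\le1\qquad(i\ne j).$$

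By Lemma 2.1(ii), it suffices to bound $|\delta|$ in terms of $n$.

**Case 1: some $|z_j|\ge1$.** We may take $j=1$. Put

$$d_j=(-1)^{j-1}D(w_1,\dots,\widehat{w_j},\dots,w_m),$$

where the hat denotes omission. Cofactor expansion and Lemma 4.1 give

$$\delta=\sum_jd_jx_j,\qquad\sum_jd_jz_j=0,\qquad|d_j|\le\kappa_n.$$

Replacing $w_1$ by $\mathrm i\,w_1$ does not change any $|w_i\cdot w_j|$. The real cofactors $d_j'$ of the new list therefore satisfy

$$d_1'=d_1,\qquad\mathrm i\,d_1z_1+\sum_{j\ge2}d_j'z_j=0,\qquad|d_j'|\le\kappa_n.$$

Multiply both linear relations among the $z_j$ by $x_1$, and substitute $x_1z_j=h_{1j}-x_jz_1$ for $j\ge2$. We obtain

$$z_1(2d_1x_1-\delta)=-\sum_{j\ge2}d_jh_{1j},\qquad z_1\Big(\mathrm i\,d_1x_1-\sum_{j\ge2}d_j'x_j\Big)=-\sum_{j\ge2}d_j'h_{1j}.$$

Both right-hand sides have modulus at most $2n\kappa_n$, and $|z_1|\ge1$. The bracket in the second identity has imaginary part $d_1x_1$, so $|d_1x_1|\le2n\kappa_n$. The first identity then gives $|\delta|\le6n\kappa_n$.

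**Case 2: all $|z_j|<1$.** Write $w_j=(z_j,w_j')$, with $w_j'\in\mathbb C^{n-1}$. Then $|w_i'\cdot w_j'|\le2$ for $i\ne j$. By Lemma 4.1 and rescaling, any $2n-2$ of the vectors $w_j'$ have real determinant of modulus at most $2^{n-1}\kappa_{n-1}$. For $n=1$, this is the empty determinant $1$.

Consider a $3\times3$ minor in the rows $x,\operatorname{Re}z,\operatorname{Im}z$. Label its columns $1,2,3$ so that $|x_1|\ge|x_2|,|x_3|$. If $x_1=0$, the minor vanishes.

Otherwise, multiply $z_1,z_2,z_3$ by a common number of modulus one to make $z_1$ real. This changes neither the minor nor the numbers $|h_{ij}|$. Now $x_1\operatorname{Im}z_j=\operatorname{Im}h_{1j}$ for $j=2,3$. The entries of the three rows are thus bounded by $|x_1|$, $1$ and $1/|x_1|$ respectively, and the minor has modulus at most $6$.

Laplace expansion along these three rows gives $|\delta|\le6\binom m3\,2^{n-1}\kappa_{n-1}$. ∎

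## References

1. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
2. P. V. M. Blagojević and R. Karasev, Extensions of theorems of Rattray and Makeev, arXiv:1011.0869.
3. P. Businger and G. H. Golub, Linear least squares solutions by Householder transformations, *Numer. Math.* 7 (1965).
4. W. Ding, J. Li and S. Zhang, Projectively and weakly simultaneously diagonalizable matrices and their applications, arXiv:2205.13245. Numbering follows the May 2022 version.
5. L. Gurvits, Classical complexity and quantum entanglement, *J. Comput. System Sci.* 69 (2004).
6. R. Jiang and D. Li, Simultaneous diagonalization of matrices and its applications in quadratically constrained quadratic programming, *SIAM J. Optim.* 26 (2016).
7. O. R. Musin, Borsuk–Ulam-type theorem for Stiefel manifolds and orthogonal mass partitions, arXiv:2603.18550.
8. M. Schaefer, Realizability of graphs and linkages, in *Thirty Essays on Geometric Graph Theory*, Springer, 2013.
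9. E. Troedsson, D. Falkowski, C.-F. Lidgren, H. Wendt and M. Carlsson, On joint eigen-decomposition of matrices, arXiv:2409.10292.
10. A. L. Wang and R. Jiang, New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs, arXiv:2101.12141.
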